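# The Optimal Convergence Rate of MRF Dual Decomposition for Every Label Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual decomposition bounds the minimum energy of a Markov Random Field (MRF) by repeatedly minimizing slave problems. We determine its optimal worst-case convergence rate for large black-box slaves. For every finite metric on the labels, and up to universal constants, the error per unit weight after $K$ calls to each slave equals the largest expected cost per point of matching two independent samples of $K+1$ labels. A weighted Mirror Descent algorithm attains this rate, and no deterministic or randomized master is faster. The key step shows that, in every finite metric space, adaptively placed noise has at most a constant times the transport cost of the worst noise placed in advance. For the label spaces of stereo and optical flow the optimal updates are explicit. They need $\Theta(\epsilon^{-2})$ and $\Theta(\epsilon^{-2}\ln(1/\epsilon))$ iterations respectively, however finely the labels are discretized.

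## 1 Introduction

Many labelling problems in computer vision are solved through a relaxation of an MRF energy. Dual decomposition [2] splits the energy into slaves that can be minimized exactly, and a master moves unary costs between them. The master needs only a minimizer for each slave, so trees, graph cuts and higher-order terms can be combined freely. Subgradient [2], Mirror Descent [1] and Frank–Wolfe [3] masters work in this way. Smoothing [4,5] and alternating directions [6] have a better dependence on the accuracy, but they are built on marginals or quadratic subproblems.

Luong, Parpas, Rueckert and Rustem [1] proposed adapting the master's distance function to the geometry of the dual variables. Their bound is a sum over all nodes and labels, and it involves both the unary costs and the unknown optimal multipliers. They asked how the dual gap relates to the feasible set, and whether entropy projection extends to the unbounded dual domain. Behind both lies a more basic question: which distance should the master use, and how fast can it then converge?

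We answer this question for every label metric. Let $M_N$ be the largest expected cost per point of optimally matching two independent samples of $N$ labels. Let $W$ be the total weight of the shared nodes. For large slaves, the optimal error after $K$ calls to each slave is

$$\Theta(W\,M_{K+1}),$$

with constants independent of the metric, the number of labels and the unary costs.

General theory leaves a gap at this point. The best distance function for Mirror Descent is governed by martingale inequalities [8,9,10], whereas standard oracle lower bounds come from non-adaptive constructions [7,11]. The two can differ by unbounded factors, as they do for threshold functions. For Lipschitz functions, chaining [13,15] locates both only up to logarithms, and it misses the true matching rate already in the plane [14]. Recent bounds through sequential fat-shattering [12] also leave logarithmic factors. We close the gap by a direct comparison that does not evaluate either side.

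The contributions are as follows:

- We confine the multipliers to a compact set of Lipschitz functions and construct a distance function on it (Lemmas 1–3).
- We prove that adaptivity increases the worst-case transport cost of noise by at most a universal factor (Theorem 1).
- We derive matching upper and lower bounds for dual decomposition (Theorems 2 and 3), with explicit optimal updates for the usual label spaces (Section 5).

## 2 Background

Let $(L,d)$ be a finite metric space of at least two labels, with diameter $D$. Each slave $t\in T$ has a set $V_t$ of shared nodes. Node $a$ belongs to the slaves in $T(a)$, and $T_a=|T(a)|\ge2$. The energy of slave $t$ is

$$E^t(x)=\sum_{a\in V_t}\frac{\theta_a(x_a)}{T_a}+P^t(x),\qquad |P^t(x)-P^t(x')|\le\sum_{a\in V_t}w_a\,d(x_a,x'_a).\tag{1}$$

The unary costs $\theta_a$ are arbitrary and $w_a>0$. Nodes private to a slave are minimized out in $P^t$. For pairwise costs $w_{ab}d(x_a,x_b)$ one may take $w_a=\sum_b|w_{ab}|$, and any finite costs satisfy (1) for suitable weights. We put $W=\sum_aT_aw_a$. The dual problem is

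$$F^*=\max_{\lambda\in\Lambda}F(\lambda),\qquad F(\lambda)=\sum_{t\in T}\min_x\Big\{E^t(x)+\sum_{a\in V_t}\lambda^t_a(x_a)\Big\},\tag{2}$$

where $\Lambda=\{\lambda:\sum_{t\in T(a)}\lambda_a^t=0\text{ for all }a\}$. For tree slaves, $F^*$ is the value of the LP relaxation [2].

The master knows the metric, the sets $V_t$ and the weights. In a *call*, it sends arbitrary unary terms $\lambda^t$ to a slave and receives the minimum in (2) and a minimizer. Throughout, $C$ denotes a universal constant that may change from line to line.

**Transport Norm:** Fix a label $o$. For $X\subseteq L$ containing $o$, let $B_X$ be the set of 1-Lipschitz functions on $X$ that vanish at $o$. By McShane's theorem, a real Lipschitz function on a subset extends to the whole space with the same constant. Hence

$$\|s\|=\max_{f\in B_X}\langle f,s\rangle$$

is the same for every $X$ containing the support of $s$. The coordinate at $o$ is ignored. We write $\delta_y$ for the unit vector at $y$ and define

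$$M_N=\max_\nu\ \frac1N\,\mathbb E\Big\|\sum_{k=1}^N(\delta_{Y_k}-\delta_{Y'_k})\Big\|,\tag{3}$$

where all $Y_k,Y'_k$ are independent with law $\nu$ on $L$. By Kantorovich duality, this is the expected Wasserstein distance between the two empirical measures. Khintchine's inequality states that a sum of $m$ random signs has mean absolute value at least $\sqrt{m/2}$. Taking $\nu$ uniform on a diametral pair therefore gives

$$M_N\ge D/(2\sqrt N).\tag{4}$$

**Bounding the Dual Domain:** The set $\Lambda$ can be replaced by a compact set that does not depend on the unary costs.

**Lemma 1.** *Problem (2) has a maximizer with $\lambda_a^t\in2w_aB_L$ for all $a$ and $t$.*

*Proof.* Given $\lambda\in\Lambda$, put $u_a^t=\theta_a/T_a+\lambda_a^t$ and

$$\tilde u_a^t(y)=\min_z\{u_a^t(z)+w_ad(y,z)\}.\tag{5}$$

This function is $w_a$-Lipschitz and at most $u_a^t$. By (1), replacing $u$ by $\tilde u$ leaves $\min_x\{P^t(x)+\sum_au_a^t(x_a)\}$ unchanged. The multipliers $\tilde u_a^t-T_a^{-1}\sum_{t'}\tilde u_a^{t'}$ lie in $\Lambda$ and are $2w_a$-Lipschitz. Since $\sum_{t'}\tilde u_a^{t'}\le\theta_a$, they give unary costs of at least $\tilde u^t_a$, so $F$ does not decrease. Subtracting their values at $o$ does not change $F$. The maximum is attained by compactness. □

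## 3 Mirror Descent (MD)

The algorithm represents multipliers on a subset $X\subseteq L$ with $o\in X$ and $|X|\ge2$. Let $\bar y$ be a point of $X$ nearest to $y$, and let $r=\max_{y\in L}d(y,\bar y)$.

**Adaptive Noise:** A *noise* on $X$ is a random vector

$$S=\sigma\sum_{k=1}^m\gamma_k\delta_{y_k}.$$

Here $m$ and the rational number $\sigma^2>0$ are fixed, and the $\gamma_k$ are independent standard Gaussians. Each $y_k\in X$ is *predictable*: it is a function of $\gamma_1,\dots,\gamma_{k-1}$ and an independent random seed. Steps at $o$ are idle. The *size* of $S$ is $v(S)=\sigma^2\,\mathbb E\,\#\{k:y_k\ne o\}$.

Splitting every step into equal independent substeps at the same point changes neither the law nor the size of $S$. Any two noises can therefore be run one after the other. Define

$$\Gamma=\sup_{v(S)>0}\frac{\mathbb E\|S\|}{\sqrt{v(S)}},\qquad \Gamma_0=\max_\nu\mathbb E\Big\|\sum_{y\in X\setminus\{o\}}\sqrt{\nu_y}\,\gamma_y\delta_y\Big\|,\tag{6}$$

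where $\nu$ ranges over probability vectors. Since $\sum_{y\ne o}\mathbb ES_y^2=v(S)$, we have $\Gamma\le D\sqrt{|X|}<\infty$.

**Distance Function:** We obtain a distance-generating function (d.g.f.) by Pisier's martingale construction [8], as used in [9,10].

**Lemma 2.** *There is a lower semicontinuous $\psi:B_X\to[-\pi\Gamma^2/4,\,0]$ that is 1-strongly convex with respect to $\|\cdot\|_\infty$.*

*Proof.* The function $\Phi(s)=\sup_S\{\mathbb E\|s+S\|-v(S)/\pi\}$ is convex, and

$$\|s\|\le\Phi(s)\le\|s\|+\pi\Gamma^2/4 .$$

Its conjugate $\psi$ therefore has the stated range on $B_X$.

Consider a step $\sigma\gamma\delta_y$ followed by one of two arbitrary noises, chosen by the sign of $\gamma$. Averaging over $|\gamma|$ with Jensen's inequality gives, for $\tau=\sigma\sqrt{2/\pi}$,

$$\Phi(s+\tau\delta_y)+\Phi(s-\tau\delta_y)\le2\Phi(s)+\tau^2 .$$

By continuity this holds for all $\tau$. By convexity, $\Phi(s+u)+\Phi(s-u)\le2\Phi(s)+\|u\|_1^2$ for all $u$. Testing $\psi(f)$ at $s+u$ and $\psi(f')$ at $s-u$, and maximizing over $s$ and $u$, yields

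$$\psi(f)+\psi(f')\ge2\psi\Big(\frac{f+f'}2\Big)+\frac14\|f-f'\|_\infty^2 .$$

This is the midpoint form of 1-strong convexity. □

**Solution Updates:** Let $\psi$ be any lower semicontinuous, 1-strongly convex d.g.f. on $(B_X,\|\cdot\|_\infty)$ whose range has length at most $\Omega$. Put $N=K+1$ and $\eta=\sqrt{2\Omega/N}$. We use the lazy form of MD, with a weight for each block as in [1]. For $k=1,\dots,N$, node $a$ computes

$$(f_a^{t,k})_{t\in T(a)}=\underset{f^t\in B_X,\ \sum_tf^t=0}{\arg\max}\ \sum_{t\in T(a)}\Big(\eta\sum_{k'<k}f^t(\bar x_a^{t,k'})-\psi(f^t)\Big)\tag{7}$$

and sets $\lambda_a^{t,k}(y)=2w_af_a^{t,k}(\bar y)$. Here $x^{t,k}$ is the minimizer of slave $t$ at $\lambda^k$. The output $\hat\lambda=N^{-1}\sum_k\lambda^k$ requires $K$ calls to each slave.

**Lemma 3.** *The output satisfies $F^*-F(\hat\lambda)\le2W\big(r+\sqrt{2\Omega/N}\big)$.*

*Proof.* Let $2w_af_a^t$ be the maximizer from Lemma 1, and put $\lambda^t_a(y)=2w_af_a^t(\bar y)$. Then $F(\lambda)\ge F^*-2Wr$. Evaluating the slaves at $x^{t,k}$ gives

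$$F(\lambda)-F(\lambda^k)\le\sum_a2w_a\sum_{t\in T(a)}(f_a^t-f_a^{t,k})(\bar x_a^{t,k}).$$

For a 1-strongly convex d.g.f. of range $\Omega'$ and linear gains of dual norm at most $G$, lazy MD has regret at most $\Omega'/\eta+\eta NG^2/2$ [16]. At node $a$, use the norm $(\sum_t\|f^t\|_\infty^2)^{1/2}$, for which $\Omega'=T_a\Omega$ and $G^2=T_a$. The regret is then at most $T_a\sqrt{2\Omega N}$. Sum over the nodes and use the concavity of $F$. □

## 4 Convergence Analysis

Lemmas 2 and 3 bound the error in terms of adaptive noise, whereas $M_N$ concerns independent samples. The main task is to compare the two.

### 4.1 Two Estimates for Adaptive Noise

The first lemma shows that a test function which is rarely nonzero captures little of the noise. Its proof uses Lipschitz truncation, as in [17]. In both lemmas the random objects may depend on the seed and on all the $\gamma_k$.

**Lemma 4.** *Let $S$ be a noise, and let $f\in B_X$ be random with $\Pr(f(y)\neq0)\le\beta\le1$ for every $y$. Then $\mathbb E\langle f,S\rangle\le35\,\Gamma\sqrt{\beta\,v(S)}$.*

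*Proof.* Let $A$ be the best constant in place of $35\Gamma$, over all $\beta>0$, $S$ and $f$. By Cauchy–Schwarz, $A\le D\sqrt{|X|}<\infty$.

Take $m=\lfloor1/\beta\rfloor$ independent copies $(f^i,S^i)$, and put $H=\sum_if^i$ and $S^+=\sum_iS^i$. Then $S^+$ is a noise of size $m\,v(S)$. Cross terms have mean zero, so $\mathbb E\langle H,S^+\rangle=m\,\mathbb E\langle f,S\rangle$.

Let $\mu(y)$ count the copies with $f^i(y)\ne0$. Then

$$|H(y)-H(z)|\le(\mu(y)+\mu(z))\,d(y,z),\qquad\Pr(\mu(y)\ge p)\le\binom mp\beta^p\le\frac1{p!}.$$

Let $H_p$ be a $2p$-Lipschitz extension of $H$ from the set $\{\mu<p\}$, which contains $o$. Since $H_p=H$ for $p>m$,

$$H=H_8+\sum_{p=8,16,32,\dots}(H_{2p}-H_p).$$

Each difference is $6p$-Lipschitz and is nonzero at a given point with probability at most $1/p!$. Hence

$$m\,\mathbb E\langle f,S\rangle\le\sqrt{m\,v(S)}\,\Big(16\Gamma+6A\sum_{p=8,16,\dots}\frac p{\sqrt{p!}}\Big).$$

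The last sum is below $0.04$, and $m\ge1/(2\beta)$. Thus $A\le\sqrt2\,(16\Gamma+0.24A)$, which gives $A\le35\Gamma$. □

The second lemma treats test functions described by a sparse word. Its point is that locating the nonzero symbols costs no logarithmic factor.

**Lemma 5.** *Let $\xi$ assign a random symbol in $\{0,\dots,400\}$ to each element of a finite set, and let $|\xi|$ count its nonzero symbols. Let the subsets $\mathcal N_k$, the functions $\varphi_k$ and the bounded numbers $b_k$ be predictable. Suppose that $\varphi_k$ depends only on the symbols in $\mathcal N_k$, vanishes if any of them is zero, and satisfies $|\varphi_k|\le b_k$. Then*

$$\mathbb E\sum_k\gamma_k\varphi_k(\xi)\le C\Big(\mathbb E|\xi|\cdot\mathbb E\sum_kb_k^2\Big)^{1/2}.$$

*Proof.* Let $q_k$ be the probability, given the past before $\gamma_k$, that $\xi$ has no zero in $\mathcal N_k$. Steps with $q_k=0$ contribute nothing. Fix $\beta\in\{1/2,1/4,\dots\}$ and keep only the steps with $\beta<q_k\le2\beta$. This selection is predictable, and over the kept steps

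$$\mathbb E\sum\varphi_k(\xi)^2\le2\beta\,\mathbb E\sum_kb_k^2 .$$

List the elements of the kept sets $\mathcal N_k$ in order of first appearance, and let $n$ be the length of the list. When an element is listed, its symbol is nonzero with conditional probability at least $\beta$. Hence $\beta\,\mathbb En\le\mathbb E|\xi|$.

Draw an independent word $\omega$ with independent letters, each zero with probability $1-\beta$ and otherwise uniform. Assign its letters to the list in order. For fixed $\omega$, the values $\varphi_k(\omega)$ are predictable. So for every $\tau>0$,

$$Y=\mathbb E_\omega\exp\Big(\tau\sum\gamma_k\varphi_k(\omega)-\frac{\tau^2}2\sum\varphi_k(\omega)^2\Big)$$

has mean 1, and $\mathbb E\ln Y\le0$. The word agrees with $\xi$ on the list with probability at least $(\beta/400)^{|\xi|}e^{-2\beta n}$. Keeping only these words in $Y$ gives

$$\tau\,\mathbb E\sum\gamma_k\varphi_k(\xi)\le\tau^2\beta\,\mathbb E\sum_kb_k^2+\Big(2+\ln\frac{400}\beta\Big)\mathbb E|\xi| .$$

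Optimize $\tau$ and sum over $\beta$. The series $\sum_\beta\sqrt{\beta(2+\ln(400/\beta))}$ converges. □

### 4.2 Comparison with Fixed Noise

**Theorem 1.** *For every finite metric space $X$, we have $\Gamma\le C\,\Gamma_0$.*

The idea is to place a fixed supply of slots on $X$ and redirect each step to nearby slots. The redirected noise is dominated by fixed noise. The region where the slots run out rarely contains any given point, so Lemma 4 controls the fine structure inside it. What remains is described by a sparse word.

*Proof.* Fix a noise $S$ of positive size, and let $n$ count its non-idle steps. After splitting steps and rescaling, we may assume that $\sigma=1$ and $v:=\mathbb En\ge|X|$. Idle steps are omitted below.

*Step 1: redirecting the noise.* Choose integers $j_0<j_1$ such that $43\cdot2^{j_0}$ is smaller than every nonzero distance and $2^{j_1}\ge D$. For $j_0\le j\le j_1$, let $Z_j$ be a maximal subset of $X$ whose distances exceed $2^j$. Let $z_j(y)$ be a point of $Z_j$ nearest to $y$, so that $d(y,z_j(y))\le2^j$. A *cell of level $j$* is a pair $(z,j)$ with $z\in Z_j$.

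Place $c_y$ slots at each $y\ne o$, with $c$ to be chosen, and unlimited slots at $o$. A slot is *free* until a cell reserves it. Cell $(z,j)$ can reach the slots within distance $43\cdot2^j$ of $z$.

Step $k$ is served by the lowest cell $(z_j(y_k),j)$ that has an unused reserved slot or can reach a free one. Call this cell $(u_k,j_k)$. If it has no unused slot, it first reserves a new batch by a fixed rule. Its batch number $p=0,1,\dots$ consists of $2^p$ free slots within reach, or all of them if there are fewer. The step then uses one slot of the current batch. Let $\kappa_k$ be the empirical distribution of the positions in that batch.

All these choices are predictable. A batch serves no more steps than it has slots, so

$$\sum_k\kappa_k(y)\le c_y\qquad(y\ne o).\tag{8}$$

A cell that opens batch $p$ has used up complete batches $0,\dots,p-1$, so it serves at least $2^p$ steps. Consequently at most $2n$ slots are reserved in total.

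*Step 2: choosing the slots.* Let $U$ be the set of points with no free slot at the end, and put $\beta=210^{-2}$. For a probability vector $\nu$ on $X\setminus\{o\}$, take $c_y=\lceil2\nu_yv/\beta\rceil$. Then $\sum_yc_y\le3v/\beta$. Since $\sum_{y\in U}c_y\le2n$, we also have $\sum_y\nu_y\Pr(y\in U)\le\beta$.

Only finitely many vectors $c$ occur. The minimax theorem therefore gives a random choice of $c$, which we add independently to the seed, such that

$$\Pr(y\in U)\le\beta\quad\text{for every }y.\tag{9}$$

Put $S'=\sum_k\gamma_k\kappa_k$. Outside the coordinate $o$, (8) gives $\sum_k\kappa_k\kappa_k^\top\preceq\operatorname{diag}(c)$. Add to $S'$ a final conditionally Gaussian vector with the remaining covariance. Given $c$, the total is Gaussian with covariance $\operatorname{diag}(c)$, as the exponential martingale for its characteristic function shows. By Jensen's inequality,

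$$\mathbb E\|S'\|\le\Gamma_0\sqrt{3v/\beta}.\tag{10}$$

*Step 3: the geometry of $U$.* Let $h(y)=d(y,X\setminus U)$, which is 1-Lipschitz. Call a cell $(z,j)$

- *deep* if $h(z)/2^j\ge20$;
- an *anchor* if $20\le h(z)/2^j\le60$;
- *active* if $5\le h(z)/2^j\le2^{11}$.

If $(z_{i+1}(y),i+1)$ is deep, then so is $(z_i(y),i)$. For $y\in U$, let $\ell(y)$ be the largest $i$ for which $(z_i(y),i)$ is deep. Then $j_0\le\ell(y)<j_1$, and

$$\ell(y)=i\quad\Longrightarrow\quad19\cdot2^i\le h(y)\le42\cdot2^i\ \text{ and }\ (z_i(y),i)\text{ is an anchor}.\tag{11}$$

If $j_k>j_0$, the cell tried at level $j_k-1$ could reach no free slot. Hence $h(u_k)\ge(43-3)2^{j_k-1}$. The serving cell is therefore deep, and $\ell(u_k)\ge j_k$.

We claim that, for every outcome,

$$\sum_{(z,j)\text{ active}}4^j\le20\pi\,\Gamma_0^2.\tag{12}$$

Split the active cells into ten classes by $j$ modulo 10. Two cells $(z,j)$ and $(z',j')$ of one class, with $j'\le j$, satisfy $d(z,z')\ge2^j$. For $j'=j$ this is the separation of $Z_j$. Otherwise it follows from $h(z)\ge5\cdot2^j$ and $h(z')\le2\cdot2^j$. Also $d(z,o)\ge h(z)$. Thus every assignment of values $\pm2^{j-1}$ to the points of a class extends to a function in $B_X$. Let $Q=\sum4^j$ over a nonempty class and take $\nu_z=4^j/Q$ in (6). Matching the signs of the Gaussians gives $\Gamma_0\ge\sqrt{Q/(2\pi)}$, which proves (12).

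*Step 4: coarsening the test function.* Choose $f\in B_X$ measurably with $\langle f,S\rangle=\|S\|$. Put $\hat f(z,j)=2^j\lceil f(z)/2^j\rceil$, and define the Whitney-type extension

$$g(y)=\min\Big\{\min_{z\notin U}\big[f(z)+2d(y,z)\big],\ \min_{(z,j)\text{ anchor}}\big[\hat f(z,j)+2d(y,z)\big]\Big\}.\tag{13}$$

The function $g$ is 2-Lipschitz and equals $f$ outside $U$. We have

$$\|S\|=\langle f-g,S\rangle+\langle g,S'\rangle+\sum_k\gamma_k\big(g(y_k)-\langle g,\kappa_k\rangle\big).\tag{14}$$

Since $(f-g)/3\in B_X$, Lemma 4 and (9) bound the mean of the first term by $105\Gamma\sqrt{\beta v}=\Gamma\sqrt v/2$. By (10), the mean of the second is at most $C\Gamma_0\sqrt v$. It remains to bound the last sum. Steps with $j_k=j_0$ have $\kappa_k=\delta_{y_k}$, and we drop them.

*Step 5: describing $g$ by a sparse word.* Give every inactive cell the symbol 0. The symbol of an active cell $(z,j)$ records whether it is deep, whether it is an anchor, and $\lceil f(z)/2^j\rceil$ modulo 100. This uses at most 400 nonzero symbols. For $u\in X$ and $j_0\le i<j_1$, let

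$$\mathcal N(u,i)=\{\text{cells }(z,j):\ d(z,u)\le8\cdot2^i,\ \ i-2\le j\le i+1\}.$$

If $\ell(u)=i$, then (11) gives $11\cdot2^i\le h(z)\le50\cdot2^i$ whenever $d(z,u)\le8\cdot2^i$. All cells of $\mathcal N(u,i)$ are then active. This set contains $(z_i(u),i)$ and $(z_{i+1}(u),i+1)$, so its symbols determine whether $\ell(u)=i$.

When $\ell(u)=i$, these symbols also determine $g$, up to an additive constant, on the ball $d(y,u)\le2^i$. Indeed, on this ball the anchor $(z_i(u),i)$ gives $g(y)\le f(y)+7\cdot2^i$. Every term of (13) is at least $f(y)+d(y,z)$, so a minimizing term has $d(y,z)\le7\cdot2^i$. By the bounds on $h$, that term comes from an anchor of level between $i-2$ and $i+1$, and hence from $\mathcal N(u,i)$. For every cell in this set, the difference $\hat f(z,j)-\hat f(z_i(u),i)$ has absolute value at most $11\cdot2^i$. The symbols give this difference modulo $25\cdot2^i$, so they determine it.

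For $j_k\le i<j_1$, define

$$\varphi_k^i=\mathbf 1[\ell(u_k)=i]\cdot\begin{cases}g(y_k)-\langle g,\kappa_k\rangle,& i\ge j_k+6,\\ g(y_k)-g(u_k),& i\le j_k+5.\end{cases}$$

In each case, all points involved lie within $2^i$ of $u_k$. So $\varphi_k^i$ is a predictable function of the symbols in $\mathcal N(u_k,i)$. We set it to zero on words that arise from no pair $(U,f)$. It vanishes if any of these symbols is zero, and $|\varphi_k^i|\le88\cdot2^{j_k}$.

Let $n_i$ count the active cells of levels $i-2,\dots,i+1$. Applying Lemma 5 for each $i$, then Cauchy–Schwarz and (12), gives

$$\mathbb E\sum_{i}\sum_{k:\,j_k\le i}\gamma_k\varphi_k^i\le C\Big(\sum_i4^i\,\mathbb En_i\Big)^{1/2}\Big(\mathbb E\sum_k\sum_{i\ge j_k}4^{j_k-i}\Big)^{1/2}\le C\Gamma_0\sqrt v.\tag{15}$$

*Step 6: the remaining terms.* The terms of (14) not yet counted are $\gamma_k(g(u_k)-\langle g,\kappa_k\rangle)$ with $\ell(u_k)\le j_k+5$. Their serving cells are active by (11). The coefficient of $\gamma_k$ is constant within a batch and has absolute value at most $86\cdot2^{j_k}$.

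For a cell $e$, let $G_{e,p}$ be the sum of the $\gamma_k$ served by its batch $p$, and put $Y_e=\sum_p|G_{e,p}|$. By (12), the remaining terms sum to at most

$$86\sum_{e=(z,j)\text{ active}}2^jY_e\le C\Gamma_0\Big(\sum_eY_e^2\Big)^{1/2}.\tag{16}$$

Let $m_e$ count the steps served by $e$. Every opened batch has $2^p\le m_e$, so Hölder's inequality gives

$$Y_e^2\le C\Big(m_e\sum_p2^{-p}G_{e,p}^4\Big)^{1/2}\le C\Big(m_e+\sum_p2^{-p}G_{e,p}^4\Big).$$

Batch $p$ serves at most $2^p$ predictably chosen steps. Completing their sum to a Gaussian as in Step 2 gives $\mathbb EG_{e,p}^4\le3\cdot4^p\Pr(\text{batch }p\text{ opens})$. Hence $\mathbb EY_e^2\le C\,\mathbb Em_e$, and the mean of (16) is at most $C\Gamma_0\sqrt v$.

Altogether, $\mathbb E\|S\|\le(\Gamma/2+C\Gamma_0)\sqrt v$. Take the supremum over $S$ and use $\Gamma<\infty$. □

### 4.3 The Convergence Rate

Build $X$ from $\{o\}$ by repeatedly adding a label farthest from those already chosen, until $|X|=\min(N,|L|)$.

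**Lemma 6.** *For this set, $r\le10M_N$ and $\Gamma_0\le36\sqrt N\,M_N$.*

*Proof.* Let $R_n=\max_{y_1,\dots,y_n\in L}\mathbb E\|\sum_k\varepsilon_k\delta_{y_k}\|$, with independent random signs $\varepsilon_k$. We first show that

$$R_N\le5NM_N,\qquad R_n\le2\sqrt{n/N}\,R_N\quad(1\le n\le N).\tag{17}$$

For the first inequality, let $y_1,\dots,y_N$ attain $R_N$ and put $y_0=o$. Sample labels in (3) by drawing index 0 with probability $1/2$ and each other index with probability $1/(2N)$. By symmetry, the summands may be multiplied by independent signs. For each $k\ge1$, keep the first pair with indices $(k,0)$, if there is one. Such a pair exists with probability $1-(1-1/(4N))^N>1/5$. By Jensen's inequality we may drop all other pairs and then average over which pairs exist. This gives $NM_N\ge R_N/5$.

For the second inequality, repeat each of $n$ points $m=\lfloor N/n\rfloor$ times and pad with $o$. The inequalities of Jensen and Khintchine give $R_N\ge\sqrt{m/2}\,R_n$.

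If $r>0$, then $X$ and one further label form $N+1$ points at mutual distance at least $r$. Assigning the values $\pm r/2$ to those other than $o$ gives $R_N\ge Nr/2$. Hence $r\le10M_N$.

Finally, given $\nu$ in (6), list each $y$ exactly $\lceil N\nu_y\rceil$ times. The list has at most $2N$ entries, so

$$\sqrt N\,\Gamma_0\le2\max_{y_1,\dots,y_N}\mathbb E\Big\|\sum_{k=1}^N\gamma_k\delta_{y_k}\Big\|.$$

Write $\gamma_k=\varepsilon_k\int_0^\infty\mathbf 1[|\gamma_k|>\tau]\,d\tau$, and use (17) together with $\Pr(|\gamma_k|>\tau)\le e^{-\tau^2/2}$. The right side is at most $4R_N\int_0^\infty e^{-\tau^2/4}d\tau\le36NM_N$. □

**Theorem 2.** *For every finite label metric and every $K\ge1$ there is a d.g.f. for which the updates (7), with $K$ calls to each slave, give*

$$F^*-F(\hat\lambda)\le C\,W\,M_{K+1}$$

*on every problem of the form (1).*

*Proof.* Use the set $X$ of Lemma 6 and the d.g.f. of Lemma 2. Theorem 1 gives $\Omega\le C\Gamma_0^2\le CNM_N^2$. Now apply Lemma 3. □

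### 4.4 Optimality

We hide random labellings behind increasing offsets, following Nemirovski's technique [18]. Put $W_t=\sum_{a\in V_t}w_a$ and $n_t=W_t^2/\sum_{a\in V_t}w_a^2$. For equal weights, $n_t=|V_t|$.

**Theorem 3.** *Fix the metric, the sets $V_t$, the weights and $N=K+1$. Suppose that $n_t\ge2^{11}N^3\ln(64N^3|T|)$ for all $t$. For every randomized master that calls each slave at most $K$ times and outputs $\hat\lambda\in\Lambda$, there is a problem (1) with pairwise tree slaves on which*

$$\mathbb E\,[F^*-F(\hat\lambda)]\ge\tfrac14\,W\,M_{K+1}.$$

*Proof.* Let $\nu$ attain (3). Draw independent labels $y_a^{t,k}\sim\nu$ for $a\in V_t$ and $1\le k\le N$. Put $\theta=0$, $\Delta_t=W_tM_N/(16N)$ and

$$P^t(x)=\min_{1\le k\le N}\Big\{k\Delta_t+\sum_{a\in V_t}w_a\,d(x_a,y_a^{t,k})\Big\}.$$

This is a star whose private centre has label $k$, and it satisfies (1). Ties are broken in a fixed order. With the transform (5), a call returns the value

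$$\min_k\{k\Delta_t+H_k^t\},\qquad H_k^t=\sum_{a\in V_t}\tilde\lambda_a^t(y_a^{t,k}).$$

*The optimum is large.* Let $\mu_a^t$ be the empirical measure of $y_a^{t,1},\dots,y_a^{t,N}$, and order $T(a)$ cyclically. Choose $f_a^t\in B_L$ attaining $\|\mu_a^t-\mu_a^{t+1}\|$, as a function of these two measures. The multipliers $\lambda_a^t=w_a(f_a^t-f_a^{t-1})/2$ lie in $\Lambda$. They are $w_a$-Lipschitz, so $\tilde\lambda=\lambda$. Moreover,

$$\mathbb E\sum_{a,t}\langle\lambda_a^t,\mu_a^t\rangle=\sum_{a,t}\frac{w_a}2\,\mathbb E\|\mu_a^t-\mu_a^{t+1}\|=\frac{WM_N}2 .$$

By symmetry, $\mathbb EH_k^t=\mathbb E\sum_a\langle\lambda_a^t,\mu_a^t\rangle$ for every $k$. The terms of $H_k^t$ are independent and bounded in absolute value by $w_aD$. Hoeffding's maximal inequality and (4) give

$$\mathbb EH_1^t-\mathbb E\min_kH_k^t\le DW_t\sqrt{2\ln N/n_t}\le W_tM_N/16 .$$

Hence $\mathbb EF^*\ge7WM_N/16$.

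*Each call reveals at most one new pattern.* Consider a modified run in which the $k$-th call to slave $t$ is answered using only centre labels $1,\dots,k$. The multipliers sent in that call are independent of the patterns $y^{t,k},\dots,y^{t,N}$. For $k'>k$, the difference $H_k^t-H_{k'}^t$ is then conditionally a sum of independent centred terms bounded by $w_aD$. Therefore

$$\Pr(H_k^t-H_{k'}^t\ge\Delta_t)\le\exp\Big(-\frac{n_t\Delta_t^2}{2D^2W_t^2}\Big)\le\exp\Big(-\frac{n_t}{2^{11}N^3}\Big).$$

There are at most $N^2|T|$ such events. With probability at least $1-1/(64N)$ none occurs, and the modified run coincides with the true run.

*The output is poor.* Let $\lambda\in\Lambda$ now denote the output of the modified run. It is independent of all the patterns $y^{t,N}$. Since $\sum_t\tilde\lambda_a^t\le0$,

$$F(\lambda)\le Z:=\sum_t\Big(N\Delta_t+\sum_{a\in V_t}\big[\tilde\lambda_a^t(y_a^{t,N})-\langle\tilde\lambda_a^t,\nu\rangle\big]\Big),\qquad\mathbb EZ=\frac{WM_N}{16}.$$

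Weak duality gives $F^*\le\sum_t\Delta_t+DW$, and hence $F^*-Z\le2DW$. The true error is nonnegative, and it is at least $F^*-Z$ when the two runs coincide. By (4), its mean is at least

$$\frac7{16}WM_N-\frac1{16}WM_N-\frac{2DW}{64N}\ge\frac14WM_N .$$

Some fixed choice of patterns attains this bound. □

### 4.5 Discussion

**Sequential Complexity:** Theorem 1 has a consequence outside MRFs. Let each $y_k\in L$ depend on the earlier random signs $\varepsilon_1,\dots,\varepsilon_{k-1}$. Moving the points to the set $X$ of Lemma 6 costs at most $Nr$. Multiplying the signs by independent variables $|\gamma_k|$ and using Jensen's inequality then gives

$$\mathbb E\Big\|\sum_{k=1}^N\varepsilon_k\delta_{y_k}\Big\|\le Nr+\Gamma\sqrt{\pi N/2}\le CNM_N\le CR_N .$$

The last step is symmetrization of (3). Thus, on every finite metric space, the sequential Rademacher complexity [13] of the Lipschitz ball is within a universal factor of the classical one.

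**Scope:** The results count calls to the slaves. The lower bound uses large slaves, each with a private node of $K+1$ labels. It does not apply to masters that inspect the factors or exploit a more restricted slave structure. The general d.g.f. depends only on the metric and on $K$, but we do not claim that it can be evaluated efficiently. The constant in Theorem 1 is large.

## 5 Examples

For the usual label spaces, a quadratic d.g.f. attains the optimal order. The construction parallels the Sobolev estimates used in matching theory [19].

Take a connected graph on $X$ with conductances $c_{yz}$, and put $\mathcal E(f)=\sum_{yz}c_{yz}(f(y)-f(z))^2$. Let $\varrho$ be the largest effective resistance from $o$. Since $f(y)^2\le\varrho\,\mathcal E(f)$ whenever $f(o)=0$, the function $\psi=\varrho\,\mathcal E/2$ is 1-strongly convex. Lemma 3 gives

$$F^*-F(\hat\lambda)\le2W\Big(r+\sqrt{\frac{\varrho\sum_{yz}c_{yz}d(y,z)^2}{N}}\Big).\tag{18}$$

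The Lipschitz constraint in (7) may be dropped for this $\psi$, because the regret bound uses only its value at the comparator. The update is then a subgradient step preconditioned by the Laplacian of the label graph.

**Segmentation:** For the Potts metric, take $X=L$ and a star with unit conductances. The error is at most $2W\sqrt{|L|/N}$. For $|L|\le N$, uniform sampling shows that $M_N$ has order at least $\sqrt{|L|/N}$.

**Stereo:** Let $\{0,1\}\subseteq L\subset[0,1]$, with $d(y,z)=|y-z|$ and $o=0$. Take $X=L$ and the path with $c_{yz}=1/d(y,z)$. Starting from zero, the update is

$$\lambda_a^t(y)\leftarrow\lambda_a^t(y)+\frac{2w_a}{\sqrt N}\Big(\min(y,x_a^t)-\frac1{T_a}\sum_{t'\in T(a)}\min(y,x_a^{t'})\Big).$$

With two slaves, it adds a ramp between the two conflicting labels. The error is at most $2W/\sqrt N$ for any number of disparities, while Theorem 3 and (4) give the lower bound $W/(8\sqrt N)$. The usual Euclidean bound is larger by a factor of order $\sqrt{|L|}$.

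**Optical Flow and Registration:** Let $L$ be a regular grid in $[0,1]^q$ with spacing at most $1/N$, for fixed $q\ge2$. Let $X$ be a subgrid with about $m=N^{1/q}$ points per side and unit conductances. Then $r=O(1/m)$ and $\sum c_{yz}d(y,z)^2=O(m^{q-2})$. The resistance is $O(\ln m)$ for $q=2$ and $O(1)$ for $q\ge3$. The resulting bound (18) matches the classical lower bounds on $M_N$ for uniform samples [14,15].

The table summarizes these rates for large slaves, up to constant factors.

| Labels | Optimal error divided by $W$ | Calls for error $\epsilon W$ |
|---|---|---|
| Potts, $\lvert L\rvert\le N$ | $\sqrt{\lvert L\rvert/N}$ | $\lvert L\rvert\,\epsilon^{-2}$ |
| Interval | $N^{-1/2}$ | $\epsilon^{-2}$ |
| Square | $\sqrt{\ln N/N}$ | $\epsilon^{-2}\ln(1/\epsilon)$ |
| Cube, $q\ge3$ | $N^{-1/q}$ | $\epsilon^{-q}$ |

## 6 Conclusion

With large black-box slaves, dual decomposition converges at the optimal matching rate of the label metric, and weighted Mirror Descent attains this rate for every metric. The reason is that adaptive and fixed noise have comparable worst-case transport cost. Two questions remain open here. One is whether an optimal distance function can always be chosen quadratic, as it can in the examples. The other is how far the size condition in Theorem 3 can be relaxed.
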